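# A positivity barrier for local mappings of correlation functions in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feed-forward network can be described by the map that each layer induces on the cumulants of its activations. We ask whether this description can be carried beyond the Gaussian approximation without predicting negative variances. We consider rules that compute post-activation moments up to an even order $m$ from pre-activation cumulants up to order $k$. A rule must be exact for Gaussian inputs, positive at every width, and local: its prediction for a group of neurons uses only the cumulants of that group. Let the activation function have degree $p\ge2$, with $p=\infty$ for non-polynomial functions such as ReLU. For $k\ge pm$, the exact moments form such a rule. For $m\ge4$ and $k<pm$, we prove that every such rule equals the Gaussian approximation on layers whose neurons are individually Gaussian, however they depend on each other. No regularity of the rule is assumed. For $m=2$, we determine the highest order in the pairwise correlation to which the response to a third cross-cumulant can be correct.

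## I. INTRODUCTION

A network with fixed weights turns the distribution of its inputs into a distribution of outputs, and the latter determines the loss. Fischer et al. [1] proposed to follow this transformation through the cumulants of each layer. The affine step acts exactly on each order. The non-linearity mixes orders, so a description with finitely many of them needs a closure. Their statistical model uses the Gaussian closure in the hidden layers, and they give diagrammatic and Gram–Charlier expansions for including higher orders.

They also note that retained cumulants must stay compatible with a positive probability density, and they leave open what this implies for truncation. Christiano, Neyman and Xu [2, App. D.7] meet the same difficulty in arithmetic circuits, where cumulant propagation assigns negative expectations to squares.

The theorems of Marcinkiewicz [3] and Pawula [4] show that setting high orders to zero conflicts with positivity. They do not exclude a better recipe. A closure could estimate the missing cumulants from the known ones, or it could damp or resum the expansion. Moreover, only finitely many predicted moments have to be consistent. In kinetic theory, where the dimension is fixed, positive closures of high order do exist [5].

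We show that no such recipe works at all widths if it is local and exact on Gaussian inputs, as the expansions of [1] are. To isolate the dependence between neurons, we test closures on layers in which each single neuron is Gaussian. For input order $k$, even output order $m$ and activation degree $p$, the results are as follows.

| Orders | What a positive, local, Gaussian-exact closure can do on these layers |
|---|---|
| $k\ge pm$ | It can be exact. |
| $k<pm$, $m\ge4$ | It equals the Gaussian closure (Theorem 1). |
| $3\le k<2p$, $m=2$ | Its response to the third cross-cumulant is a power series in the correlation. The first $\lfloor k/2\rfloor-1$ terms can be correct. For generic means, the first $\lfloor k/2\rfloor$ cannot all be (Theorem 2). |

A closure that is iterated through a deep network has $k=m$, so it never falls in the first row. For ReLU no finite $k$ does.

Section II defines closures. Section III shows that the three requirements force a closure to be a weighted sum of diagrams, and then constrains the weights. Section IV gives examples, and Section V discusses limitations and earlier work. Technical proofs are in the appendices.

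## II. THEORETICAL BACKGROUND

### A. Layers and activation functions

A *layer* is a random vector $z=(z_1,\dots,z_N)$ of pre-activations with finite moments and positive variances. Its post-activations are $y_i=\phi(z_i)$. We write $\langle\cdot\rangle$ for expectations, $\|\cdot\|_m$ for the $L^m$ norm and $\kappa$ for joint cumulants. A *cross-cumulant* is one that involves at least two different neurons.

Throughout, $\phi$ is continuous, polynomially bounded and not affine. We let $p$ be its degree if it is a polynomial, and $p=\infty$ otherwise. With a standard Gaussian $g$ and the Hermite polynomials $\mathrm{He}_a$,

$$
\phi(\mu+x)=\sum_{a\ge0}\frac{\psi_a(\mu)}{a!}\mathrm{He}_a(x),\qquad
\psi_a(\mu)=\langle\phi(\mu+g)\,\mathrm{He}_a(g)\rangle=\psi_0^{(a)}(\mu). \tag{1}
$$

The functions $\psi_a$ are real analytic. If $\psi_a$ vanished identically, $\phi$ would have degree less than $a$. Hence $\psi_a$ has only isolated zeros for every integer $a\le p$.

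We use standard facts about the Wick product ${:}x_1\cdots x_a{:}$ of centered, jointly Gaussian variables [6]. It is multilinear, it equals $x_1\cdots x_a$ for independent factors, and ${:}g^a{:}=\mathrm{He}_a(g)$. Adding independent centered Gaussian noise to the factors and averaging over the noise leaves it unchanged.

### B. Closures

Let $k\ge2$, and let $m=2d\ge2$ be even. A *closure of type $(k,m)$* assigns to each layer a linear functional $\mathcal E$ on polynomials of degree at most $m$ in the symbols $y_1,\dots,y_N$, with $\mathcal E[1]=1$. This is the predicted expectation. We impose three conditions.

- **(L) Locality.** For distinct $i_1,\dots,i_r$, the prediction $\mathcal E[y_{i_1}^{a_1}\cdots y_{i_r}^{a_r}]$ is a function of the exponents and of the cumulants of $(z_{i_1},\dots,z_{i_r})$ up to order $k$. The function is the same for all layers and is otherwise arbitrary.
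- **(G) Gaussian exactness.** If $z$ is jointly Gaussian, $\mathcal E$ is the true expectation.
- **(P) Positivity.** $\mathcal E[Q^2]\ge0$ for every polynomial $Q$ of degree at most $d$.

Condition (P) holds whenever the predicted moments belong to a probability distribution. The *Gaussian closure* replaces $z$ by a Gaussian vector with the same mean and covariance. It satisfies all three conditions.

We require the conditions only on a restricted class of layers. Fix a non-empty open interval $I$, a set $J\ni1$ of variances and a number $\eta\in(0,\infty]$. Let $\mathcal D$ consist of the layers, of any width, such that

- each $z_i$ is Gaussian, with mean in $I$ and variance in $J$;
- all cross-cumulants up to order $k$, including covariances, have absolute value less than $\eta$.

A closure is *admissible* if (L), (G) and (P) hold on $\mathcal D$. Since $\eta$ can be arbitrarily small, nothing is asked of it on strongly correlated layers.

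### C. Dependent neurons with Gaussian marginals

For a multi-index $b$, let $\kappa_b$ be the cumulant in which coordinate $i$ occurs $b_i$ times.

**Lemma 1.** *In any fixed dimension $r$, every sufficiently small array of cross-cumulants up to order $k$ belongs to a vector with standard Gaussian marginals. If all entries other than $\kappa_{(1,\dots,1)}$ vanish, the vector can be chosen so that any $r-1$ coordinates are independent.*

*Proof.* The polynomials $\mathrm{He}_0,\dots,\mathrm{He}_k$ are linearly independent on a bounded interval. So there are bounded functions $\chi_0=1,\chi_1,\dots,\chi_k$ with

$$
\langle\chi_e(g)\,\mathrm{He}_j(g)\rangle=j!\,\delta_{ej}\qquad(0\le e,j\le k). \tag{2}
$$

Equivalently, $\langle\chi_e(g)\exp(tg-t^2/2)\rangle=t^e+O(t^{k+1})$.

Let $\sum_b\beta_bt^b$ be the Taylor polynomial of degree $k$ of $\exp(\sum_b\kappa_bt^b/b!)$, where the inner sum runs over the prescribed cross-cumulants. For a small array, $\sum_b\beta_b\prod_i\chi_{b_i}(x_i)$ is a probability density relative to the standard Gaussian measure. By (2), it has the required generating function up to order $k$. Integrating out $x_i$ removes all terms with $b_i>0$. This gives the statements about marginals and independence. ∎

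For $2\le r\le k$, we call the vector in the second statement a *cluster* of size $r$ and strength $\theta=\kappa_{(1,\dots,1)}$.

## III. RIGIDITY OF POSITIVE LOCAL CLOSURES

### A. The threshold $k=pm$

**Theorem 1.** *Let $m\ge4$ be even and $2\le k<pm$. Every admissible closure of type $(k,m)$ coincides with the Gaussian closure on $\mathcal D$.*

The condition on $k$ is sharp. For $k\ge pm$, the exact moments of $y$ up to order $m$ are functions of the available cumulants. They form an admissible closure, which differs from the Gaussian one by Eq. (7) below.

For instance, take the quadratic activation $\phi(z)=z+\alpha z^2$ of [1] and $m=4$. Eight input orders give the exact answer. With seven, no cross-cumulant beyond the covariance can affect any prediction on $\mathcal D$.

In Sections III B–D we fix an admissible closure of any type $(k,m)$.

### B. Extending a closure to polynomial observables

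An *observable* is a polynomial $F=P(x)$ of degree at most $p$ in a centered Gaussian vector $x$. Different observables live on the same probability space, but their vectors need not be jointly Gaussian.

Every observable can be approximated by an affine combination of post-activations of many weakly coupled neurons. The closure therefore makes predictions about observables too. Appendix A uses this idea to prove the next two lemmas.

**Lemma 2.** *There are numbers $\Lambda(F_1,\dots,F_m)$, defined for observables $F_i=P_i(x^i)$, with the following properties.*

*(a) $\Lambda$ is symmetric. It is unchanged if $x^i$ is enlarged to a longer Gaussian vector. For fixed $x^i$, it is linear in the random variable $F_i$.*

*(b) $\Lambda$ depends only on the $P_i$ and on the joint cumulants of $(x^1,\dots,x^m)$ up to order $k$.*

*(c) If $(x^1,\dots,x^m)$ is jointly Gaussian, then $\Lambda=\langle F_1\cdots F_m\rangle$.*

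*(d) For $d$-tuples $u,u'$ of observables, put $(u|u')=\Lambda(u,u')$. This form is positive semidefinite on formal linear combinations of $d$-tuples.*

*(e) $|\Lambda(F_1,\dots,F_m)|\le\prod_i\|F_i\|_m$.*

*(f) Let $z\in\mathcal D$, and let $F_{i,\nu}$ be polynomials in $z_i$ of degree at most $p$ that converge to $\phi(z_i)$ in $L^m$. Then, with repeated indices allowed,*

$$
\mathcal E[y_{i_1}\cdots y_{i_r}]=\lim_{\nu\to\infty}\Lambda(F_{i_1,\nu},\dots,F_{i_r,\nu},1,\dots,1).
$$

The polynomials in (f) exist because polynomials are dense in Gaussian $L^m$ [6]. For finite $p$, take $\phi$ itself.

**Lemma 3.** *(i) Noise removal. Suppose one argument of $\Lambda$ contains a Gaussian vector that is independent of all other variables involved. That argument may be replaced by its average over this vector.*

*(ii) Regrouping. Let $m\ge4$. If $F_1,F_2,F_1',F_2'$ are observables in one Gaussian vector and $F_1F_2=F_1'F_2'$, then*

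$$
\Lambda(F_1,F_2,F_3,\dots,F_m)=\Lambda(F_1',F_2',F_3,\dots,F_m)
$$

*for all observables $F_3,\dots,F_m$.*

### C. Every admissible closure is a weighted sum of diagrams

Distribute a finite set of *legs* over $m$ *vertices* $V_1,\dots,V_m$, with at most $p$ legs per vertex. Empty vertices are allowed. A *diagram* $\pi$ is such a distribution together with a partition of the legs into *blocks*, each of which meets at least two vertices. Vertices and blocks play the roles of the $\phi$-vertices and the cumulant vertices of [1].

We define a weight $c_\pi$ for each diagram. If a block has more than $k$ legs, set $c_\pi=0$. Otherwise attach to each block $B$ an independent cluster of small strength $\theta_B$, so that each leg $\ell$ carries a variable $w_\ell$. No vertex contains a whole block, so the variables at any one vertex are independent Gaussians. Define $c_\pi$ by

$$
\Lambda\Big(\prod_{\ell\in V_1}w_\ell,\dots,\prod_{\ell\in V_m}w_\ell\Big)=c_\pi\prod_{B\in\pi}\theta_B. \tag{3}
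$$

To see that the left side has this form, replace one variable $w_\ell$ in $B$ by $\lambda w_\ell+\sqrt{1-\lambda^2}\,g$, with $|\lambda|\le1$ and $g$ independent of the rest. Up to order $k$, the only effect on the cumulants is to multiply $\theta_B$ by $\lambda$. By noise removal, the left side is multiplied by $\lambda$. Lemma 2(b) then shows that it is linear in each $\theta_B$. Isomorphic diagrams have equal weights.

**Proposition 4.** *Let the legs carry centered variables $x_\ell$ that are jointly Gaussian at each vertex. Then*

$$
\Lambda\Big({:}\!\prod_{\ell\in V_1}\!x_\ell{:},\dots,{:}\!\prod_{\ell\in V_m}\!x_\ell{:}\Big)=\sum_\pi c_\pi\prod_{B\in\pi}\kappa(x_\ell:\ell\in B), \tag{4}
$$

*where the sum runs over the diagrams with these vertices. If all blocks of $\pi$ are pairs, then $c_\pi=1$.*

The proof is in Appendix B. The true expectation is the same sum with all weights equal to one. Thus, although the functions in (L) were arbitrary, the only freedom of a closure on $\mathcal D$ is to reweight diagrams.

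### D. Reflection of diagrams

Let $U$ be a set of $d$ vertices, that is, half of them. The *reflected diagram* $\pi^U$ consists of the vertices in $U$ and their mirror copies $U^*$. Its blocks are obtained as follows.

- A block contained in $U$ is kept, and its mirror image is added.
- A block that avoids $U$ is dropped.
- A block $B$ that meets both halves becomes $B_U\cup B_U^*$, where $B_U$ is the set of its legs in $U$. We call such a block *glued*.

**Lemma 5.** *If $c_\pi\ne0$, then $c_{\pi^U}\ne0$.*

*Proof.* Attach clusters of non-zero strength to $\pi$. Conditionally on the variables outside $U$, draw independent copies $w^1,\dots,w^q$ of the variables in $U$. Let $u^s$ be the $d$-tuple of vertex products formed from $w^s$, and let $u'$ be the tuple for the other half.

By (3), $(u^s|u')=c_\pi\prod_B\theta_B$ for every $s$. The Cauchy–Schwarz inequality for $q^{-1}\sum_su^s$ and $u'$ gives

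$$
\Big(c_\pi\prod_B\theta_B\Big)^2\le(u'|u')\Big[\frac1q(u^1|u^1)+\Big(1-\frac1q\Big)(u^1|u^2)\Big].
$$

Letting $q\to\infty$ shows that $(u^1|u^2)>0$.

The variables $(w^1,w^2)$ are indexed by the legs of $\pi^U$, and different blocks of $\pi^U$ are independent. We claim that any proper subset of a block consists of independent variables. This is clear unless the block is glued.

In a glued block, omit one leg, say from $B_U$. The remaining variables of $w^1$ on $B_U$, together with the variables on $B\setminus B_U$, form a proper subset of a cluster. They are therefore independent. By conditional independence, the remaining variables of $w^1$ on $B_U$ are then independent of those of $w^2$ on $B_U^*$. The latter are mutually independent because $B_U\ne B$. This proves the claim.

A joint cumulant of two or more distinct legs thus vanishes unless they form a block of $\pi^U$. By (4), $(u^1|u^2)$ is a multiple of $c_{\pi^U}$, so this weight is non-zero. ∎

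### E. Only pairings survive

*Proof of Theorem 1.* Suppose that some diagram of non-zero weight has a block with at least three legs. Such blocks have at most $k$ legs, so we can choose the diagram $\pi$ and the block $B$ with $|B|$ maximal. We construct a larger block.

*Step 1: reflect.* Split the vertices into two halves that both meet $B$. Let $U$ be a half containing $r\ge|B|/2$ legs of $B$. By Lemma 5, $\pi'=\pi^U$ has non-zero weight, and it has a glued block $B'$ with $2r$ legs. Maximality gives $2r=|B|$. Since $3\le|B|\le k<2pd$, we have $2\le r<pd$.

*Step 2: move a leg.* Let $j\in U$ be a vertex with the fewest legs of $B'$. It has fewer than $p$ of them. Since $d\ge2$, some other vertex $i\in U$ has at least one.

No block of $\pi'$ is contained in $V_i\cup V_{j^*}$. Such a block would meet both vertices, so it would be glued and would also meet $V_{i^*}$. Hence, when clusters are attached to $\pi'$, all variables at $i$ and $j^*$ are independent Gaussians.

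Move one leg of $B'$ from $i$ to $j^*$. If $j^*$ already had $p$ legs, one of them is not in $B'$; move that leg to $i$. Every affected block has a leg at a third vertex, so the result $\pi''$ is again a diagram. By regrouping and (3), $c_{\pi''}=c_{\pi'}\ne0$.

*Step 3: reflect again.* In $\pi''$, the block $B'$ has $r+1$ legs in $U^*$ and $r-1\ge1$ legs in $U$. By Lemma 5, $(\pi'')^{U^*}$ has non-zero weight. It has a block with $2r+2>|B|$ legs, a contradiction.

Only pairings therefore contribute to (4), each with weight one. The right side of (4) then depends only on covariances, and by Lemma 2(c) it equals the expectation for jointly Gaussian variables. Wick powers span the polynomials, so Lemma 2(f) and Hölder's inequality complete the proof. ∎

Two extensions follow.

*Odd orders.* Consider a closure with $k=m$ odd, for which (P) holds up to degree $(m-1)/2$. Discarding its top output order gives a closure of type $(k,k-1)$. For $k\ge5$, Theorem 1 applies. For $k=3$, Lemma 5 already excludes blocks with two legs at one vertex. So for every $k=m\ge3$, the predicted moments up to order $2\lfloor m/2\rfloor$ are those of the Gaussian closure on $\mathcal D$.

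*Width-dependent closures.* Keep the orders of Theorem 1. For each $N$, let $\mathcal E_N$ satisfy (L) and (P) on the layers in $\mathcal D$ with at most $N$ neurons. Assume only that $\mathcal E_N$ converges to the true expectation on each fixed Gaussian layer in $\mathcal D$. Then $\mathcal E_N$ converges to the Gaussian closure on each fixed layer in $\mathcal D$. Indeed, its predictions for a fixed layer are bounded by Eq. (A1). Their limits along any free ultrafilter define an admissible closure, which Theorem 1 identifies.

### F. Closures that return only mean and covariance

Step 2 needs $m\ge4$. In its input layer, the model of [1] maps higher cumulants to mean and covariance only, which is the case $m=2$. Here a partial improvement is possible.

Take two $\mathcal N(\mu,1)$ neurons with $\mu\in I$, small covariance $\rho$ and small $\kappa(z_1,z_2,z_2)=\tau$. Let all other cross-cumulants up to order $k$ vanish, as Lemma 1 permits. Write $M(\rho,\tau)=\mathcal E[y_1y_2]$.

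**Theorem 2.** *Let $3\le k<2p$ and $n=\lfloor k/2\rfloor$. For every admissible closure of type $(k,2)$, the function $M$ is analytic near $(0,0)$, and*

$$
\partial_\tau M(\rho,0)=\sum_{1\le a<p}\gamma_a\,\frac{\psi_a(\mu)\,\psi_{a+1}(\mu)}{2\,(a-1)!}\,\rho^{a-1}, \tag{5}
$$

*with numbers $\gamma_a$ that do not depend on $\mu$. Moreover, $\gamma_1,\dots,\gamma_n\in[-1,1]$ and*

$$
\sum_{a=1}^n\arccos\gamma_a\ge\frac\pi2. \tag{6}
$$

*Equality is attained by an admissible closure with $\gamma_1=\dots=\gamma_{n-1}=1$ and $\gamma_n=0$.*

The proof is in Appendix C. The first Edgeworth correction is (5) with every $\gamma_a=1$. For smooth $\phi$ with polynomially bounded derivatives, it is the Gaussian expectation $\frac12\langle\phi'(z_1)\phi''(z_2)\rangle$.

Thus, except at isolated values of $\mu$, the smallest achievable error in this response is exactly of order $|\rho|^{n-1}$ as $\rho\to0$. For ReLU, no admissible closure of any finite order reproduces the whole first Edgeworth correction.

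## IV. EXAMPLES

### A. Negative variances at the central-limit scale

Appendix B of [1] considers wide layers with correlations $O(N^{-1})$ and higher cumulants $O(N^{-1/2})$. Gram–Charlier closures lose positivity already at these sizes.

Let $3\le k<2p$ and $e=\lfloor k/2\rfloor+1$. Choose $\mu$ with $\psi_1\psi_e\ne0$. Let $z_s=\mu+x_s$ for $s=0,\dots,N$, where $x$ has the density

$$
\prod_{s=1}^N\big(1+\theta\,\chi_1(x_0)\chi_e(x_s)\big)
$$

relative to the standard Gaussian measure. Each neuron is Gaussian, and all pairwise correlations are zero. Every cross-cumulant of fixed order is $O(\theta)$, uniformly in $N$.

For distinct $s,s'\ge1$, the pair $(x_s,x_{s'})$ has density $1+\theta^2\langle\chi_1^2\rangle\chi_e(x_s)\chi_e(x_{s'})$. Since $2e>k$, its cumulants up to order $k$ are those of independent Gaussians. By (L) and (G), the predicted covariance of $y_s$ and $y_{s'}$ is zero.

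Let $\sigma_y^2$ be the variance of $\phi(\mu+g)$, and let $\delta$ be the predicted covariance of $y_0$ and $y_s$. The predicted covariance matrix then has the eigenvalue

$$
\sigma_y^2-\sqrt N\,|\delta|.
$$

The Gram–Charlier expansion of order $k$ gives $\delta=\theta\psi_1\psi_e$. For $\theta=C/\sqrt N$ with $C>\sigma_y^2/|\psi_1\psi_e|$, it predicts a negative variance at all large widths. This covers ReLU for every $k\ge3$, and the quadratic activation for $k=3$.

### B. A task hidden from admissible closures with $m\ge4$

Choose $\mu\in I$ with $\psi_1\psi_2\ne0$. In addition to (2), we may require $\langle\chi_e(g)\phi(\mu+g)\rangle=\psi_e$ for $e=1,2$. This is automatic if $p\le k$, and it is an independent linear condition otherwise.

For equally likely classes $t=\pm1$, let $(x_1,x_2)$ have relative density $1+t\theta\chi_1(x_1)\chi_2(x_2)$, with small fixed $\theta>0$. The pre-activations $z_i=\mu+x_i$ are uncorrelated, but

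$$
\mathrm{Cov}(y_1,y_2\mid t)=t\,\theta\,\psi_1\psi_2. \tag{7}
$$

A closure covered by Theorem 1 predicts zero, so its error is of first order in $\theta$.

By (7), the second moment of $Y=y_1+y_2$ depends on the class. Hence so does $\langle\phi(wY+b)\rangle$ for some $w$ and $b$. Otherwise, averaging over $b\sim\mathcal N(\mu,1)$ and differentiating twice at $w=0$ would show that $\psi_2\langle Y^2\rangle$ does not depend on the class.

Now let the input consist of $N$ such pairs, independent given $t$. Feed each pair to one second-layer neuron $\phi(wY+b)$. An affine readout of their average has class means $\pm1$ and mean squared error $O(1/N)$.

A closure covered by Theorem 1 predicts identical first-layer moments for the two classes. Any model that passes on only these moments, and predicts a non-negative output variance, therefore assigns this network a loss of at least $1$, the loss of the constant output zero.

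### C. The role of each assumption

Take the quadratic activation and $k=m=4$.

*Without (P).* Setting all cumulants above order four to zero is local and Gaussian-exact. It gives the exact covariance.

*Without (G).* Using the exact moments of a linearization of $\phi$ is local and positive. It retains higher cross-cumulants.

*Without (L).* For each cumulant array of a whole layer, fix one distribution that has it, Gaussian when possible. Use the exact post-activation moments of that distribution. This rule is positive and Gaussian-exact, and it gives the exact covariance.

*Without Gaussian marginals.* For each list of single-neuron cumulants, fix one distribution that has it, Gaussian when possible. Take a Gaussian vector with the correlation matrix of $z$, transform its coordinates monotonically to these distributions, and apply $\phi$. The resulting moments satisfy (L), (G) and (P) on all layers, and each variance is exact. The barrier thus concerns cross-cumulants. The skewness and kurtosis of single neurons remain usable.

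## V. DISCUSSION

We have answered the positivity question of [1] for local, Gaussian-exact closures on layers with Gaussian marginals. Once fourth moments are predicted, such a closure either has enough input orders to be exact or cannot use higher cross-cumulants at all. If only covariances are predicted, each two further input orders allow one more correct term of the third-order response.

*Limitations.* The theorems are worst-case statements. They require positivity at every width for a fixed, arbitrarily small $\eta$. We do not bound the width at which a general closure first fails, and we do not claim that training produces the layers on which it fails. Closures that need to be positive only when correlations shrink with the width are not covered; Section IV A treats that regime for Gram–Charlier closures only. We also do not classify closures on layers with non-Gaussian marginals.

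*Relation to classical positivity theorems.* Marcinkiewicz [3] shows that a polynomial cumulant generating function has degree at most two. Pawula [4] proves the analogue for the Kramers–Moyal expansion. Both assume that the high orders vanish, whereas we allow arbitrary functions of the retained orders and find the exact threshold $k=pm$.

Our repeated use of the Cauchy–Schwarz inequality follows Pawula. Its form in Lemma 5 is borrowed from reflection positivity, as applied to graph parameters in [7]. The principle that an entrywise rule which is positive in every dimension must have a rigid series form is due to Schoenberg [8] and, without continuity, Rudin [9]. Belton et al. [10] extend it to termwise transforms of moment sequences. Proposition 4 is a statement of this kind for rules that combine cumulants of different orders.

*Related works.* Kuang and Lin [11] evaluate the Gaussian closure in closed form for common activations and give examples of its failure in multi-layer networks. Wu et al. [12] prove that higher-order cumulant propagation accurately estimates the mean output of wide random networks with polynomial activations. There is no conflict with Theorem 1, since their guarantee is an average over weights and does not assert positivity. Amoretti and Brattan [13] study the inequalities that positivity imposes on noise cumulants in effective field theory.

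The negative estimates in [2] concern a particular algorithm. Our results apply to every local, Gaussian-exact replacement for the step across a non-linearity. They do not settle the broader question in [2] of whether some estimator respects sum-of-squares proofs.

*Outlook.* By Theorem 1, a positive and Gaussian-exact theory that iterates fourth or higher orders at all widths must be non-local if it is to use higher cross-cumulants between Gaussian neurons. Section IV A shows what it would have to do: infer a correlation between two neurons from their common dependence on a third. Whether a bounded number of such inference steps can ensure positivity remains open.

## APPENDIX A: PREDICTIONS FOR POLYNOMIAL OBSERVABLES

### Hölder's inequality for predicted moments

For even $m=2d$, the form $t_1^m+\dots+t_m^m-m\,t_1\cdots t_m$ is a sum of squares of forms of degree $d$ [14]. For an affine function $A$ of the $y_i$, put $[A]=\mathcal E[A^m]^{1/m}$. Substitute $t_i=\pm A_i/([A_i]+\epsilon)$, apply (P) and let $\epsilon\to0$. This gives

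$$
|\mathcal E[A_1\cdots A_m]|\le[A_1]\cdots[A_m]. \tag{A1}
$$

If the neurons occurring in $A$ are jointly Gaussian, then (L) and (G) give

$$
[A]=\|A\|_m, \tag{A2}
$$

where the right side is evaluated at $y_i=\phi(z_i)$.

### Approximation by weakly coupled neurons

A *probe* of a centered Gaussian vector $x$ is a neuron with pre-activation

$$
\mu+\lambda\xi+\sqrt{1-\lambda^2}\,g .
$$

Here $\mu\in I$, and $\xi$ is a unit-variance linear combination of the coordinates of $x$. The standard Gaussian $g$ belongs to this probe alone and is independent of everything else. We call $|\lambda|$ the *coupling*.

Each probe has law $\mathcal N(\mu,1)$. In a cross-cumulant it can be replaced by $\lambda\xi$, since its own noise is independent of the other entries. A joint cumulant of at most $k$ individually Gaussian, centered variables is bounded by a constant $C_k$ times the product of their standard deviations.

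Consequently, any finite collection of probes with sufficiently small couplings is a layer in $\mathcal D$. The required smallness depends neither on the number of probes nor on the joint law of the probed vectors. In the same way, weakly coupled probes can be added to a given layer in $\mathcal D$.

An *approximant* of $F=P(x)$ is a sequence $A_\nu$ of affine functions of the post-activations of probes of $x$, such that $\|A_\nu-F\|_m\to0$ and the largest coupling tends to zero. We show that approximants exist.

Average the post-activations of many probes with the same $\mu$, $\lambda$ and $\xi$. By the law of large numbers and Mehler's formula, the average converges in $L^m$ to

$$
\sum_{a\ge0}\lambda^a\,\frac{\psi_a(\mu)}{a!}\,\mathrm{He}_a(\xi). \tag{A3}
$$

Hypercontractivity gives $\|\mathrm{He}_a(\xi)\|_m\le(m-1)^{a/2}\sqrt{a!}$ [6], and $|\psi_a|\le\sqrt{a!}\,\|\phi(\mu+g)\|_2$. So (A3) is an $L^m$-valued analytic function of $\lambda$ near zero. Its $a$-th derivative at zero is $\psi_a(\mu)\mathrm{He}_a(\xi)$, which is a limit of finite difference quotients.

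For each $a\le p$, choose $\mu\in I$ with $\psi_a(\mu)\ne0$. Then $\mathrm{He}_a(\xi)$ has an approximant. As $\xi$ and $a$ vary, these functions span all observables in $x$.

### Proof of Lemma 2

Choose approximants $A_{i,\nu}$ of the $F_i$. The same approximant may be used in several arguments. Define

$$
\Lambda(F_1,\dots,F_m)=\lim_{\nu\to\infty}\mathcal E[A_{1,\nu}\cdots A_{m,\nu}].
$$

By (L), each term may be evaluated in any layer in $\mathcal D$ that contains its probes. All probes of $x^i$ are jointly Gaussian, so (A2) applies to $A_{i,\nu}$ and to $A_{i,\nu}-A_{i,\nu'}$. Exchanging one factor at a time and using (A1) shows that the sequence is Cauchy. The same comparison shows that the limit does not depend on the approximants.

Property (a) follows, because linear combinations of approximants are approximants, and a probe of $x^i$ is also a probe of any longer Gaussian vector.

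For (b), take two families with equal cumulants up to order $k$. Each $x^i$ has the same law in both, so we can use approximants with identical coefficients. The two layers of probes then have equal cumulants up to order $k$, and (L) applies.

Properties (c), (d) and (e) are the limits of (G), (P) and (A1), respectively.

For (f), add to $z$ the probes of an approximant $A$ of each $F_{i,\nu}$. The neuron $z_i$ and its probes are jointly Gaussian, so $[y_i-A]=\|\phi(z_i)-A\|_m$. Exchange the factors one at a time using (A1), pass to the limit along the approximants, and then let $\nu\to\infty$. ∎

### Proof of Lemma 3

(i) By (b), the noise vector can be replaced by any of $q$ independent copies. By (a), we may average the resulting observables inside the argument. As $q\to\infty$, this average converges in $L^m$ to the expectation over the noise. Now apply (e).

(ii) Let $x$ be the common Gaussian vector, and let $\Delta(F_3,\dots,F_m)$ be the difference of the two sides. Call an argument *foreign* if it is not an observable in $x$. We use induction on the number $h\le m-2$ of foreign arguments. For $h=0$, property (c) gives $\Delta=0$.

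For $h\ge1$, split $F_3,\dots,F_m$ into a $(d-2)$-tuple $R$ and a $d$-tuple $u'$, putting as many foreign arguments as possible into $u'$. Set $u=(F_1,F_2,R)-(F_1',F_2',R)$. Then $\Delta(F_3,\dots,F_m)=(u|u')$, and

$$
(u|u)=\Delta(R,F_1,F_2,R)-\Delta(R,F_1',F_2',R).
$$

Each term on the right has $2\max(h-d,0)$ foreign arguments. This is less than $h$, because $1\le h<2d$. By induction $(u|u)=0$, and the Cauchy–Schwarz inequality gives $(u|u')=0$. ∎

## APPENDIX B: THE DIAGRAM EXPANSION

We prove Proposition 4. If at most one vertex has legs, (4) follows from Lemma 2(c). Assume that at least two do.

*Reduction to small cumulants.* To the variables at each vertex, add an independent centered Gaussian vector, chosen so that their covariance becomes $\sigma^2$ times the identity. This is possible for large $\sigma$. The left side of (4) is unchanged by noise removal. The right side is unchanged because every block meets two vertices. Dividing all variables by $\sigma$ then rescales both sides equally.

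We may therefore assume that each vertex carries independent standard Gaussians, so that the Wick products are ordinary products. We may also assume that $\kappa_b$ is as small as we wish for all $b\in\mathcal B$. Here $\mathcal B$ is the set of multi-indices on the legs with $|b|\le k$ whose support meets at least two vertices.

*Representation by clusters.* For each $b\in\mathcal B$, take an independent cluster of size $|b|$ and assign $b_\ell$ of its members to leg $\ell$. Leg $\ell$ receives $n_\ell=\sum_{b\in\mathcal B}b_\ell\ge1$ members in total. Let $x'_\ell$ be their sum divided by $\sqrt{n_\ell}$. Choose the strengths

$$
\theta_b=\frac{\kappa_b}{b!}\prod_\ell n_\ell^{b_\ell/2}.
$$

Up to order $k$, the cumulant generating function of $x'$ is $\frac12\sum_\ell t_\ell^2+\sum_{b\in\mathcal B}\kappa_bt^b/b!$, the same as that of $x$. No cluster is assigned entirely to one vertex, so all members at a vertex are independent Gaussians. By Lemma 2(b), we can replace $x$ by $x'$.

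*Expansion.* Expand the products using Lemma 2(a). Each term selects one member for each leg. Suppose a term uses some but not all members of a cluster. Any of those it uses is independent of all other variables in the term, so the term vanishes by noise removal.

In the remaining terms, each cluster is used completely or not at all. The clusters used have $b_\ell\le1$ for all $\ell$, and their supports form a diagram $\pi$. Each diagram with blocks of size at most $k$ occurs exactly once. By (3), it contributes

$$
c_\pi\prod_{B\in\pi}\theta_B\prod_\ell n_\ell^{-1/2}=c_\pi\prod_{B\in\pi}\kappa(x_\ell:\ell\in B).
$$

This proves (4).

If $\pi$ consists of pairs, apply (4) to jointly Gaussian variables that are correlated exactly along these pairs. Lemma 2(c) gives $c_\pi=1$. ∎

## APPENDIX C: OPTIMAL THIRD-ORDER RESPONSE OF THE COVARIANCE

We prove Theorem 2. Diagrams now have two vertices. The assumptions give $n+1\le p$ and $2n+2>k$.

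### Form of the response

Put $x_i=z_i-\mu$. By (1) and Lemma 2(f),

$$
M(\rho,\tau)=\lim_{\nu\to\infty}\sum_{a,b\le\min(\nu,p)}\frac{\psi_a\psi_b}{a!\,b!}\,\Lambda\big(\mathrm{He}_a(x_1),\mathrm{He}_b(x_2)\big).
$$

Only two kinds of blocks contribute to (4): pairs, and triples with one leg at the first vertex and two at the second. So the term with indices $(a,b)$ is a constant times $\rho^{2a-b}\tau^{b-a}$, and it vanishes unless both exponents are non-negative. Different indices give different monomials.

Fix small $\rho_0,\tau_0>0$. By Lemma 2(e), every term is bounded at $(\rho_0,\tau_0)$ by $\|\phi(\mu+g)\|_2^2$. The power series therefore converges absolutely for $|\rho|<\rho_0$ and $|\tau|<\tau_0$.

The terms linear in $\tau$ have $b=a+1$. They come from the

$$
a\binom{a+1}2(a-1)!=\frac a2\,(a+1)!
$$

diagrams with one triple and $a-1$ pairs. These diagrams are isomorphic. Calling their common weight $\gamma_a$ gives (5).

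### A positive kernel on random signs

Consider tuples $S=(S_1,\dots,S_a)$ of independent uniform signs, with $a\le p$. Different tuples may depend on each other. Let $K(S,S')$ be the right side of (4), with the signs $S$ at the first vertex and $S'$ at the second. We claim that $K$ is positive semidefinite.

For each tuple in a finite family and each $s=1,\dots,q$, form the observable

$$
F^s(S)=\prod_j\frac{S_j\,|g_{S,s,j}|}{\langle|g|\rangle},
$$

using new independent standard Gaussians throughout. Its factors are independent centered Gaussians. For two different observables of this kind, joint moments of distinct factors equal those of the signs, and hence so do joint cumulants.

By (4), $\Lambda(F^s(S),F^{s'}(S'))=K(S,S')$ whenever $(S,s)\ne(S',s')$. The Gram matrix of the formal averages $q^{-1}\sum_sF^s(S)$ thus converges to $K$ as $q\to\infty$. Lemma 2(d) proves the claim. We may regard the tuples as vectors in a Hilbert space with inner product $K$.

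### The angle bound

Let $\sigma_1,\dots,\sigma_{n+1}$ be independent uniform signs, and set

$$
S^a=(\sigma_1,\dots,\sigma_{a-1},\ \sigma_a\sigma_{a+1}\cdots\sigma_{n+1}),\qquad a=1,\dots,n+1 .
$$

We compute three inner products.

1. In $K(S^a,S^a)$, only the pairing of equal signs contributes. So each $S^a$ is a unit vector.
2. The signs in $(S^a,S^{a+1})$ split into independent groups: $a-1$ pairs of equal signs and one triple. The triple is pairwise independent and has product $1$. So $K(S^a,S^{a+1})=\gamma_a$.
3. Any $n+1$ of the $n+2$ signs in $(S^1,S^{n+1})$ are independent, so only the diagram with a single block can contribute. Reflecting its vertex with $n+1$ legs gives a block of size $2n+2>k$. By Lemma 5, its weight is zero. So $K(S^1,S^{n+1})=0$.

The chain $S^1,\dots,S^{n+1}$ joins two orthogonal unit vectors by steps of angle $\arccos\gamma_a$. The triangle inequality on the sphere gives (6).

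### A closure that attains the bound

For an arbitrary layer, let $x_i$ be the standardized pre-activation, and write $\phi(z_i)=\phi_i(x_i)$. Let $P_i$ be the Hermite expansion of $\phi_i$ up to degree $n$. Let $x'$ be an independent centered Gaussian vector with the covariance of $x$. Define $\mathcal E$ by the exact first and second moments of

$$
P_i(x_i)+(\phi_i-P_i)(x_i').
$$

This closure is positive because it consists of true moments. It is local, and it uses cumulants of order at most $2n\le k$. It is Gaussian-exact because Hermite polynomials of different degrees in standardized, jointly Gaussian variables are orthogonal.

For the pair in Theorem 2,

$$
\big\langle e^{sx_1-s^2/2}\,e^{tx_2-t^2/2}\big\rangle=\exp\big(\rho st+\tfrac12\tau st^2\big)
$$

up to order $k$. For $a+1\le n$, comparing coefficients gives

$$
\frac{\langle\mathrm{He}_a(x_1)\,\mathrm{He}_{a+1}(x_2)\rangle}{a!\,(a+1)!}=\frac{\tau\rho^{a-1}}{2\,(a-1)!}.
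$$

The terms containing $x'$ do not depend on $\tau$. Hence $\gamma_a=1$ for $a<n$ and $\gamma_n=0$. ∎

## REFERENCES

[1] K. Fischer, A. René, C. Keup, M. Layer, D. Dahmen, and M. Helias, Decomposing neural networks as mappings of correlation functions, Phys. Rev. Research **4**, 043143 (2022), arXiv:2202.04925.

[2] P. Christiano, E. Neyman, and M. Xu, Formalizing the presumption of independence, arXiv:2211.06738 (2022).

[3] J. Marcinkiewicz, Sur une propriété de la loi de Gauss, Math. Z. **44**, 612 (1939).

[4] R. F. Pawula, Approximation of the linear Boltzmann equation by the Fokker–Planck equation, Phys. Rev. **162**, 186 (1967).

[5] C. D. Levermore, Moment closure hierarchies for kinetic theories, J. Stat. Phys. **83**, 1021 (1996).

[6] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[7] M. Freedman, L. Lovász, and A. Schrijver, Reflection positivity, rank connectivity, and homomorphism of graphs, J. Amer. Math. Soc. **20**, 37 (2007).

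[8] I. J. Schoenberg, Positive definite functions on spheres, Duke Math. J. **9**, 96 (1942).

[9] W. Rudin, Positive definite sequences and absolutely monotonic functions, Duke Math. J. **26**, 617 (1959).

[10] A. Belton, D. Guillot, A. Khare, and M. Putinar, Moment-sequence transforms, arXiv:1610.05740.

[11] S. Kuang and X. Lin, Exact Gaussian moment matching for residual networks: a second-order method, arXiv:2601.22307 (2026).

[12] W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, and P. Christiano, Estimating the expected output of wide random MLPs more efficiently than sampling, arXiv:2605.05179 (2026).

[13] A. Amoretti and D. K. Brattan, Staying positive: bounds for non-Gaussian noise in Schwinger–Keldysh effective field theory, arXiv:2609.12050 (2026).

[14] A. Hurwitz, Über den Vergleich des arithmetischen und des geometrischen Mittels, J. Reine Angew. Math. **108**, 266 (1891).
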